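\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bias}{\mathfrak{b}_n}
\newcommand{\cval}{\mathfrak{c}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\begin{document}

\title{On Binscatter with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform inference for binscatter rests on a Gaussian strong approximation to a $t$-statistic process. With $n$ observations, $J$ bins, and four error moments, the existing approximation needs $J^2/n\to0$ up to logarithms. We exploit Studentization to improve it. For canonical binscatter, three moments and $J\log^2 n/n\to0$ suffice. For polynomial and spline fits, the part of the approximation error due to heavy tails is squared and loses its logarithm. We give matching lower bounds. Finally, the usual confidence band is asymptotically exact for every degree, smoothness, and derivative order under three moments, negligible bias, and the sharp condition $J\log^3 n/n\to0$. This includes a range of $J$ in which the strong approximation is false.
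\end{abstract}

\section*{Introduction}

A binned scatter plot sorts $n$ observations into $J$ bins and fits a constant, or a low-degree polynomial, in each. A confidence band around the fit lets a researcher judge whether the conditional mean could be linear, monotone, or convex. The band is valid only for some choices of $J$. There must be enough bins to remove the smoothing bias, and enough observations per bin for a Gaussian approximation to hold in all bins at once. This paper is about the second requirement, which matters most when the outcome has heavy tails, as earnings, sales, and patent counts often do.

Cattaneo, Crump, Farrell, and Feng (2024, CCFF hereafter) justify the band through a strong approximation of the whole $t$-statistic process (their Theorem 2, and Theorems SA-3.5 and SA-3.6 of their appendix). If the errors have $\nu>2$ moments, their approximation error contains the term $\delta_n\log n$, where $\delta_n^2=J/n^{1-2/\nu}$. The quantity $\delta_n$ measures the largest error in the sample against the standard deviation of a bin total. When it is large, some bin can be dominated by one observation, and the estimate in that bin is far from Gaussian.

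However, an observation that dominates the estimate also inflates its standard error. We use this cancellation to obtain three results, with no change to the estimator, the standard error, or the critical value.

First, we improve the strong approximation. For canonical (piecewise constant) binscatter, $\delta_n$ disappears from the rate. For fits of degree $p\ge1$, the term $\delta_n\log n$ becomes $\delta_n^2$.

Second, we prove matching lower bounds. In particular, for $p\geq 1$ the process can stay a fixed distance from every version of its Gaussian target when $\delta_n\to\infty$.

Third, the confidence band survives this failure. The bins where the approximation breaks down are rare, and they do not determine the supremum of the $t$-statistic. Table \ref{tab:rates} summarizes the gains under the assumptions of CCFF's Theorem 2.

\begin{table}[h]
\centering
\caption{{\bf Rates with Four Moments.} The terms due to smoothing bias and covariate adjustment are common to both columns and are omitted.}
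\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\hline
 & CCFF & This paper\\
\hline
Approximation error, $p=0$ & $J^{1/2}n^{-1/4}\log n$ & $J^{1/2}n^{-1/2}\log n$\\
Approximation error, $p\ge1$ & $J^{1/2}n^{-1/4}\log n$ & $Jn^{-1/2}$\\
Confidence band valid for & $J=o(n^{1/2}/\log^3n)$ & $J=o(n/\log^3n)$\\
\hline
\end{tabular}
\end{table}

After a review of earlier work, Section \ref{sec:setup} defines the statistic. Section \ref{sec:sa} gives the strong approximation and the lower bounds, Section \ref{sec:bands} treats confidence bands, and Section \ref{sec:conclusion} concludes. The Appendix contains the technical lemmas and all proofs.

\subsection*{Related Literature}

Our results connect two literatures. The first concerns strong approximations for series estimators. Belloni, Chernozhukov, Chetverikov, and Kato (2015) use Yurinskii's coupling and need $J^5/n\to0$ up to logarithms. Cattaneo, Farrell, and Feng (2020) and CCFF couple partial sums of the errors and need $\delta_n\to0$ up to logarithms, as does the approximation of suprema in Chernozhukov, Chetverikov, and Kato (2014a). Later work treats residual-based empirical processes (Cattaneo and Yu, 2024), M-estimators (Cattaneo, Feng, and Shigida, 2024), and higher-order couplings (Cattaneo, Masini, and Underwood, 2026). These methods couple a sum before it is Studentized, so they do not capture the cancellation described above.

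The second concerns self-normalized sums. Jing, Shao, and Wang (2003) prove Cram\'er-type moderate deviations under low-order moments, and Fan, Hall, and Yao (2007) apply them to many $t$-tests. For $p=0$ without covariates, our coverage result is essentially that application. The strong approximation for $p=0$ combines the same moderate deviations with quantile coupling (see Mason and Zhou, 2012). Our main technical work is the case $p\ge1$ and the lower bounds.

The closest results for dependent statistics are those of Chernozhukov and Chetverikov (2026), Wu, Guo, and Zhou (2026), and Su and Zhao (2026). For $d$ self-normalized means of $m$ observations, they allow $d$ to grow faster than any power of $m$ when correlations are bounded away from one. Without such a gap, Su and Zhao show that $d=o(m^{(\nu-2)/2})$ is necessary in the worst case. With $d=J$ and $m=n/J$, this is exactly $\delta_n\to0$. A polynomial or spline band involves a continuum of statistics with no correlation gap, and we pass this threshold by using its local structure. We borrow two devices from Jing, Shao, and Wang (2003) and Wu, Guo, and Zhou (2026): deleting large observations by the Cauchy--Schwarz inequality, and controlling a denominator by exponential tilting.

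\section{Binscatter and Its $t$-Statistic Process}\label{sec:setup}

The data $\bD=\{(y_i,x_i,w_i'):i\le n\}$ are i.i.d.\ and satisfy
\[
y_i=\mu_0(x_i)+w_i'\gamma_0+\epsilon_i,\qquad \E[\epsilon_i|x_i,w_i]=0 .
\]
The covariates $w_i$ have fixed dimension and may be absent. Write $\bX=(x_1,\dots,x_n)$, and fix integers $0\le s,v\le p$. For $\nu=4$, the following is Assumption 1 of CCFF.

\begin{assumption}\label{ass}
The variable $x_i$ has a Lipschitz density, bounded away from zero on its support, which is a compact interval. Both $\mu_0(x)$ and $\E[w_i|x_i=x]$ have $p+2$ continuous derivatives. The function $\sigma^2(x)=\E[\epsilon_i^2|x_i=x]$ is Lipschitz. This function and the smallest eigenvalue of $\V[w_i|x_i=x]$ are bounded away from zero. For some $\nu>2$, the conditional moments $\E[|\epsilon_i|^\nu|x_i]$, $\E[\|w_i\|^4|x_i]$, and $\E[\epsilon_i^2|x_i,w_i]$ are bounded.
\end{assumption}

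The order statistics $x_{(\lfloor nj/J\rfloor)}$ cut $[x_{(1)},x_{(n)}]$ into bins $\cB_1,\dots,\cB_J$. Suprema over $x$ are taken over this interval. Let $\wh b(x)$ be $\sqrt J$ times the B-spline basis of the piecewise polynomials of degree $p$ with $s-1$ continuous derivatives, where $s=0$ means no restriction. Its dimension is $K=(p+1)J-s(J-1)$. Canonical binscatter is the case $p=0$.

Regress $y_i$ on $\wh b(x_i)$ and $w_i$ to get coefficients $(\wh\beta,\wh\gamma)$ and residuals $\wh\epsilon_i$. With $\bar w$ the sample mean of $w_i$, the parameter and its estimator are
\[
\Upsilon_0^{(v)}(x)=\mu_0^{(v)}(x)+\I(v=0)\E[w_i]'\gamma_0,\qquad
\wh\Upsilon^{(v)}(x)=\wh b^{(v)}(x)'\wh\beta+\I(v=0)\bar w'\wh\gamma .
\]
Put $\wh Q=n^{-1}\sum_i\wh b(x_i)\wh b(x_i)'$ and $\wh\Sigma=n^{-1}\sum_i\wh b(x_i)\wh b(x_i)'\wh\epsilon_i^2$. The $t$-statistic process is
\[
T_p(x)=\frac{\wh\Upsilon^{(v)}(x)-\Upsilon_0^{(v)}(x)}{\sqrt{\wh\Omega(x)/n}},\qquad
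\wh\Omega(x)=\wh b^{(v)}(x)'\wh Q^{-1}\wh\Sigma\wh Q^{-1}\wh b^{(v)}(x).
\]
Let $b(x)$ be the basis built on population quantiles. Set $Q_0=\E[b(x_i)b(x_i)']$, $\Sigma_0=\E[b(x_i)b(x_i)'\epsilon_i^2]$, and $\Omega(x)=\wh b^{(v)}(x)'Q_0^{-1}\Sigma_0Q_0^{-1}\wh b^{(v)}(x)$. The Gaussian target of CCFF and its feasible version are
\[
Z_p(x)=\frac{\wh b^{(v)}(x)'Q_0^{-1}\Sigma_0^{1/2}}{\sqrt{\Omega(x)}}N,\qquad
\wh Z_p(x)=\frac{\wh b^{(v)}(x)'\wh Q^{-1}\wh\Sigma^{1/2}}{\sqrt{\wh\Omega(x)}}N^\star .
\]
Here $N$ and $N^\star$ are standard Gaussian vectors in $\mathbb R^K$, with $N$ independent of $\bX$ and $N^\star$ independent of $\bD$. A \emph{coupling} is a choice of such an $N$, for each $n$, on an extension of the probability space. We write $Z_p^\star$ for $Z_p$ with $N^\star$ in place of $N$.

Our rates are expressed through $m=n/J$, $L=\log n$, $\kappa=\min(\nu,3)$, and
\[
\lambda_n=L\Big(\frac Lm\Big)^{(\kappa-2)/2},\qquad
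\delta_n=\frac{n^{1/\nu}}{\sqrt m},\qquad
\bias=\sqrt n\,J^{-p-3/2}.
\]
Throughout we assume $L/m\to0$ and $\bias\to0$. The second condition makes the smoothing bias negligible. It also gives $J\ge n^{1/(2p+3)}$ for large $n$, so $\log J\asymp L$.

\section{Strong Approximation and Its Limits}\label{sec:sa}

In this notation, the rate of CCFF is $\delta_nL+J^{-1/2}+\bias$. Ours is
\begin{equation}\label{eq:rate}
r_n=\frac{\lambda_n}{\sqrt L}+\I(p\ge1)\,\delta_n^2+J^{-1/2-v}+\bias .
\end{equation}
For $\nu\ge3$ the first term equals $\sqrt{J/n}\,\log n$.

\begin{thm}[Feasible Strong Approximation]\label{thm:sa}
Suppose Assumption \ref{ass} holds and $r_n\to0$. Then there is a coupling with
\[
\sup_x|T_p(x)-Z_p(x)|=O_\P(r_n).
\]
Moreover, $\E[\sup_x|\wh Z_p(x)-Z_p^\star(x)|\,|\,\bD]=O_\P(r_n)$.
\end{thm}

Whenever $\delta_n\le1$, the first two terms of \eqref{eq:rate} are $o(\delta_nL)$. Theorem \ref{thm:sa} therefore contains Theorem 2 of CCFF. Their recommended band uses $p=1$, $v=0$, and $J\asymp n^{1/3}$. With four moments, its approximation error falls from $n^{-1/12}\log n$ to $n^{-1/6}$.

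The square in $\delta_n^2$ arises as follows. We couple only the $p+1$ weighted sums that matter in each bin, so an outlier of size $\delta_n$ can be absorbed into the Gaussian vector of its bin. What remains is a change of order $\delta_n^2$ in the shape of the standard error, which no choice of $N$ can reproduce.

\begin{thm}[Lower Bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $v=0$ and $r_n\to0$. Suppose either that $p\ge1$ and $\nu\le4$, or that $p=0$, $\nu\ge3$, and $\liminf|\log J/\log n-1/2|>0$. For every positive sequence $\rho_n=o(r_n)$, there is a distribution satisfying Assumption \ref{ass} under which no coupling gives $\sup_x|T_p-Z_p|=O_\P(\rho_n)$.
\item[(b)] Let $v<p$, $\delta_n\to\infty$, and $L^2/m\to0$. There is a distribution satisfying Assumption \ref{ass} under which no coupling gives $\sup_x|T_p-Z_p|=o_\P(1)$.
\end{enumerate}
\end{thm}

These distributions do not vary with $n$, and both cases of part (a) include $\nu=4$. For $v<p$, Theorems \ref{thm:sa} and \ref{thm:lower}(b) place the threshold for strong approximation at $J\asymp n^{1-2/\nu}$, with no logarithmic gap.

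\section{Quantifying Uncertainty with Many Bins}\label{sec:bands}

Fix $\alpha\in(0,1)$, and let $\cval$ be the $(1-\alpha)$-quantile of $\sup_x|\wh Z_p(x)|$ given $\bD$. The band of CCFF is
\[
\wh I_p(x)=\Big[\wh\Upsilon^{(v)}(x)\pm\cval\sqrt{\wh\Omega(x)/n}\Big].
\]
The next theorem places no restriction on $\delta_n$.

\begin{thm}[Confidence Bands]\label{thm:band}
Suppose Assumption \ref{ass} holds, $\lambda_n\to0$, and $\bias\sqrt L\to0$.
\begin{enumerate}
\item[(a)] There are a coupling and a random union $\cE$ of $o_\P(J)$ bins such that
\[
\sup_{x\notin\cE}|T_p(x)-Z_p(x)|+\Big|\sup_x|T_p(x)|-\sup_x|Z_p(x)|\Big|=o_\P(L^{-1/2}).
\]
\item[(b)] We have $\sup_{u}\big|\P(\sup_x|T_p|\le u\,|\,\bX)-\P(\sup_x|\wh Z_p|\le u\,|\,\bD)\big|=o_\P(1)$ and
\[
\P\big[\Upsilon_0^{(v)}(x)\in\wh I_p(x)\text{ for all }x\big]\to1-\alpha .
\]
\end{enumerate}
Conversely, if $p=0$ and $L^3/m\not\to0$, there is a distribution with bounded errors, satisfying Assumption \ref{ass}, for which the lower limit of the coverage probability is less than $1-\alpha$.
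\end{thm}

For $\nu\ge3$, the condition $\lambda_n\to0$ is $J\log^3n/n\to0$. The converse shows that it cannot be weakened in general, however many moments exist. For $2<\nu<3$, the condition is $J(\log n)^{\nu/(\nu-2)}/n\to0$. In particular, the band with $p=1$ and $J\asymp n^{1/3}$ is valid for every $\nu>2$, whereas the conditions of CCFF require $\nu>3$.

\section{Conclusion}\label{sec:conclusion}

Under heavy tails, the $t$-statistic process and its supremum obey different restrictions. A Gaussian approximation to the whole process of a polynomial fit can fail once $J$ passes $n^{1-2/\nu}$. The confidence band needs only a polylogarithmic number of observations per bin, as does the approximation of the whole canonical process. We do not claim that \eqref{eq:rate} is optimal outside the cases in Theorem \ref{thm:lower}, and our arguments do not cover clustered data.

\section*{References}
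{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Belloni, A., V. Chernozhukov, D. Chetverikov, and K. Kato (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. \emph{J. Econometrics} 186, 345--366.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
\item Cattaneo, M. D., R. K. Crump, M. H. Farrell, and Y. Feng (2024). On binscatter. \emph{Amer. Econ. Rev.} 114, 1488--1514, with online appendix. arXiv:1902.09608.
\item Cattaneo, M. D., M. H. Farrell, and Y. Feng (2020). Large sample properties of partitioning-based series estimators. \emph{Ann. Statist.} 48, 1718--1741.
\item Cattaneo, M. D., Y. Feng, and B. Shigida (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.
\item Cattaneo, M. D., R. P. Masini, and W. G. Underwood (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.
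\item Cattaneo, M. D., and R. R. Yu (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.
\item Chernozhukov, V., and D. Chetverikov (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.
\item Chernozhukov, V., D. Chetverikov, and K. Kato (2014a). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.
\item Chernozhukov, V., D. Chetverikov, and K. Kato (2014b). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.
\item Demko, S., W. F. Moss, and P. W. Smith (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.
\item Edelman, A., and E. Kostlan (1995). How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.} 32, 1--37.
\item Einmahl, U. (1989). Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \emph{J. Multivariate Anal.} 28, 20--68.
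\item Fan, J., P. Hall, and Q. Yao (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} 102, 1282--1288.
\item Jing, B.-Y., Q.-M. Shao, and Q. Wang (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31, 2167--2215.
\item Kolmogorov, A. N., and Yu. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 204--208.
\item Mason, D. M., and H. H. Zhou (2012). Quantile coupling inequalities and their applications. \emph{Probab. Surv.} 9, 439--479.
\item Monrad, D., and W. Philipp (1991). Nearby variables with nearby conditional laws and a strong approximation theorem for Hilbert space valued martingales. \emph{Probab. Theory Related Fields} 88, 381--404.
\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
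\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.
\item Su, Z.-Y., and Y.-K. Zhao (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.
\item Wang, Q. (2005). Limit theorems for self-normalized large deviation. \emph{Electron. J. Probab.} 10, 1260--1285.
\item Wu, W., X. Guo, and W.-X. Zhou (2026). Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
\item Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74, 535--566.
\end{list}}

\appendix
\section*{Appendix}

\section{General Setup and Notation}

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $p$, $\nu$, and the bounds in Assumption \ref{ass}. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_r$ is the Schatten $r$-norm. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We abbreviate ``with probability approaching one'' to w.p.a.~1.

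Let $I_j$ index the observations in $\cB_j$, so $|I_j|=m+O(1)$, and let $j(i)$ be the bin of observation $i$. Let $h_j$ be the width of $\cB_j$. Write $t\in[0,1]$ for the relative position of $x$ in its bin, and $t_i$ for that of $x_i$. Functions on a bin are extended to its closure by continuity. Put $\phi_l(t)=(1,t,\dots,t^l)'$, $q=p-v$, and
\[
\bar\Sigma=\frac1n\sum_i\wh b(x_i)\wh b(x_i)'\sigma^2(x_i),\qquad
\bar\Omega(x)=\wh b^{(v)}(x)'\wh Q^{-1}\bar\Sigma\wh Q^{-1}\wh b^{(v)}(x).
\]

We use four facts from the appendix of CCFF. Beyond Assumption \ref{ass}, they require only $J\log J/n\to0$ and $\log n/J\to0$.
\begin{enumerate}
\item[(F1)] W.p.a.~1, $c\le Jh_j\le C$ for all $j$ (Lemma SA-3.1).
\item[(F2)] For every degree and smoothness, the eigenvalues of $Q_0$ lie in $[c,C]$, and $\|\wh Q-Q_0\|+\|\bar\Sigma-\Sigma_0\|=O_\P(\sqrt{L/m})$ (Lemma SA-3.5, and Step 4 of the proof of Theorem SA-3.2).
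\item[(F3)] A fixed function with $p+1$ continuous derivatives is an element of the span of $\wh b$ plus a remainder $\varrho$ with $\sup_x|\varrho^{(l)}|=O_\P(J^{l-p-1})$ for $0\le l\le p$ (Lemma SA-3.4).
\item[(F4)] $\|\wh\gamma-\gamma_0\|=O_\P(n^{-1/2}+J^{-2p-2})$ (Lemma SA-3.9). This is $O_\P(n^{-1/2})$ because $\bias\to0$.
\end{enumerate}

We next express the statistic through independent bin sums. On $\cB_j$ write $\wh b(x)=\sqrt JB_j\phi_p(t)$, where $B_j$ is $K\times(p+1)$. Let $\Gamma_j=m^{-1}\sum_{i\in I_j}\phi_p(t_i)\phi_p(t_i)'\sigma^2(x_i)$, $H_j=B_j\Gamma_j^{1/2}$, and $H=(H_1,\dots,H_J)$, so that $HH'=\bar\Sigma$. Define
\[
\xi_i=\frac{\epsilon_i}{\sqrt m},\qquad f_i=\Gamma_{j(i)}^{-1/2}\phi_p(t_i),\qquad
S_j=\sum_{i\in I_j}f_i\xi_i,\qquad V_j=\sum_{i\in I_j}f_if_i'\xi_i^2 .
\]
Given $\bX$, the pairs $(S_j,V_j)$ are independent, $S_j$ is centered, and $\V[S_j|\bX]=\E[V_j|\bX]=I$. The unit vector $a(x)=H'\wh Q^{-1}\wh b^{(v)}(x)/\sqrt{\bar\Omega(x)}$ has blocks $a_1(x),\dots,a_J(x)\in\mathbb R^{p+1}$. Stack the $S_j$ into $S$ and put
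\[
\ell_i(x)=a_{j(i)}(x)'f_i,\qquad Y(x)=\sum_i\ell_i(x)\xi_i=a(x)'S,\qquad
\omega(x)^2=\sum_i\ell_i(x)^2\xi_i^2=\sum_ka_k(x)'V_ka_k(x).
\]

Let $P$ be the projection of $\mathbb R^n$ onto the span of the basis evaluated at the sample points. For a level $\tau\ge L^{-1/2}$, set
\[
\wh\xi_i=\wh\epsilon_i/\sqrt m,\qquad\check\xi=\xi-P\xi,\qquad\xi_i^\circ=\xi_i\I(|\xi_i|\le\tau).
\]
The same accents on $S_j,V_j,Y,\omega$ indicate the corresponding substitution. For example, $\wh\omega^2=\wh\Omega/\bar\Omega$. For $\zeta\in\mathbb R^n$, let $\|\zeta\|_{[k]}^2=\sum_{i\in I_k}\zeta_i^2$. Finally, with $z_i=\sqrt L|\xi_i|$,
\begin{equation}\label{eq:mom}
\E[z_i^2\min(1,z_i)\,|\,\bX]\le\E[z_i^\kappa|\bX]\le C\lambda_n/m,\qquad \lambda_n\ge L\sqrt{L/m}.
\end{equation}

\section{Preliminary Technical Lemmas}

The first two lemmas describe the design and separate out the effects of covariates, bias, and residuals.

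\begin{lem}[Design]\label{lem:design}
There is a constant $\theta\in(0,1)$ such that the following hold w.p.a.~1 for all $j,k$.
\begin{enumerate}
\item[(i)] The matrices $\wh Q$, $\bar\Sigma$, $\Sigma_0$, $\Gamma_j$, and $m^{-1}\sum_{i\in I_j}\phi_{2p}(t_i)\phi_{2p}(t_i)'$ have eigenvalues in $[c,C]$. Also $\|f_i\|\le C$ and $\|H_j'\wh Q^{-1}H_k\|\le C\theta^{2|j-k|}$.
\item[(ii)] On $\cB_j$ we have $\bar\Omega(x)\asymp J^{1+2v}$ and $a(x)=A_j\phi_q(t)/\|A_j\phi_q(t)\|$. The matrix $A_j$ has $q+1$ columns and singular values in $[c,C]$, and its $k$th block of rows has norm at most $C\theta^{2|j-k|}$.
\end{enumerate}
\end{lem}

Calculations involving only the $\xi_i$ and Gaussian vectors are conditional on an $\bX$ with these properties. We often use $|\ell_i(x)|\le C\theta^{2|j-j(i)|}$ on $\cB_j$, and $\sum_l\theta^{2|j-l|+2|l-k|}\le C\theta^{|j-k|}$.

\begin{lem}[Linearization]\label{lem:lin}
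\leavevmode
\begin{enumerate}
\item[(i)] $T_p=(Y+e)/\wh\omega$, where $\sup_x|e(x)|=O_\P(J^{-1/2-v}+m^{-1/2}+\bias)$.
\item[(ii)] $\max_k\|\wh\xi-\check\xi\|_{[k]}+\sup_x|\wh\omega-\check\omega|=O_\P(m^{-1/2})$, and $\|\check\xi-\xi\|_{[k]}\le Cm^{-1/2}\sum_l\theta^{2|k-l|}\|S_l\|$.
\item[(iii)] Let $D_j=\sum_k\theta^{2|j-k|}\|\wh V_k^{1/2}-I\|$. Then $\sup_{\cB_j}|\wh\omega-1|\le CD_j$ and, uniformly in $j$,
\[
D_j\le\sum_k\theta^{2|j-k|}\|V_k-I\|+\frac C{\sqrt m}\sum_k\theta^{|j-k|}\|S_k\|+O_\P(m^{-1/2}).
\]
\item[(iv)] W.p.a.~1, $\omega(x)^2\ge\omega^\circ(x)^2\ge1/2$ for all $x$.
\end{enumerate}
\end{lem}

The next lemma is a coupling in the tradition of Zaitsev (1987) and Einmahl (1989). We need a version governed by a weighted third moment, which can be far smaller than the largest summand.

\begin{lem}[Gaussian Coupling]\label{lem:couple}
Let $W=\sum_{i\le M}\zeta_i$ be a sum of independent centered vectors in $\mathbb R^k$ with $\V[W]=I$. There are constants $c,C$ depending only on $k$ with the following property. If $R>0$, $R^2\ge\max(1,\log M)$, $\max_i\E[\|\zeta_i\|^3e^{R\|\zeta_i\|}]\le\beta/M$, and $\beta R^3\le c$, then $W$ can be coupled with a standard Gaussian $G$ so that
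\[
\P(\|W-G\|>C\beta R^2)\le Ce^{-R^2/8}.
\]
\end{lem}

\begin{lem}[Truncated Bin Sums]\label{lem:trunc}
Let $L^{-1/2}\le\tau\le1$, and suppose $\lambda_ne^{C\tau\sqrt L}\to0$ for every fixed $C$. There is a standard Gaussian vector $G=(G_1',\dots,G_J')'$, independent of $\bX$, such that w.p.a.~1
\[
\max_j\|S_j^\circ-G_j\|\le Ce^{C\tau\sqrt L}\lambda_n/\sqrt L .
\]
\end{lem}

Two lemmas concern Gaussian processes. For a $K\times K$ matrix $A$, let $Z[A](x)=\wh b^{(v)}(x)'AN/\|A'\wh b^{(v)}(x)\|$. For a standard Gaussian $G$ independent of $\bX$, let $\bar Z(x)=a(x)'G$.

\begin{lem}[Perturbation]\label{lem:pert}
If $A$ and $B$ are fixed matrices with singular values in $[c,C]$, and $r\ge2$, then
\[
\E\sup_x|Z[A]-Z[B]|\le C\min\{\sqrt r\,\|A-B\|_r,\ \sqrt L\,\|A-B\|\}.
\]
The coupling $N=\bar\Sigma^{-1/2}HG$ satisfies $\sup_x|\bar Z-Z_p|=O_\P(L/\sqrt m)$.
\end{lem}

\begin{lem}[Gaussian Extremes]\label{lem:ext}
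Let $u\ge1$ and $g(u)=u^{-\I(q=0)}e^{-u^2/2}$.
\begin{enumerate}
\item[(i)] If $\psi(t)$ is a vector of polynomials of degree at most $q$ that never vanishes on $[0,1]$, then $\P(\sup_t|\psi(t)'G|/\|\psi(t)\|>u)\le Cg(u)$.
\item[(ii)] $\P(\sup_x|\bar Z(x)|\le u)\le C/(Jg(u))$.
\end{enumerate}
\end{lem}

The last two lemmas assume the conditions of Theorem \ref{thm:band} and take $\tau=L^{-1/2}$. They concern a threshold $u$ with $c\sqrt L\le u\le C\sqrt L$. Let $O=\{i:z_i>1\}$ be the set of outliers. For a set $\cA$ of indices, define
\[
\Lambda_j(\cA)=L\sum_k\theta^{|j-k|}\Big\|\sum_{i\in I_k\cap\cA}f_if_i'\big(\xi_i^{\circ2}-\E\xi_i^{\circ2}\big)\Big\|
+\sum_{i\in O\cap\cA}\min\big(1,\theta^{|j-j(i)|}z_i\big),
\]
and write $\Lambda_j$ when $\cA$ contains all indices. However large an outlier is, it adds at most one to the second sum.

\begin{lem}[Effect of Outliers]\label{lem:out}
W.p.a.~1 the following hold for all $j$ and $x\in\cB_j$, with $o_\P(1)$ uniform in both.
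\begin{enumerate}
\item[(i)] If $\Lambda_j<1$, then $\sqrt L\,|T_p(x)-Y^\circ(x)|+LD_j\le C\Lambda_j+o_\P(1)$.
\item[(ii)] $\wh\omega(x)\ge1/2$, and $|T_p(x)|>u$ implies $|Y^\circ(x)|>u-C(1+\Lambda_j)/u$.
\end{enumerate}
\end{lem}

\begin{lem}[Joint Tail]\label{lem:joint}
Fix $\eta,C_0>0$. Uniformly in $j$ and in $x$ in the closure of $\cB_j$, we have $\P(\Lambda_j>\eta)\to0$ and
\[
\P\big(|Y^\circ(x)|>u-C_0(1+\Lambda_j)/u,\ \Lambda_j>\eta\big)=o\big(u^{-1}e^{-u^2/2}\big).
\]
\end{lem}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:design}}

The eigenvalue bounds follow from (F2), applied also with $s=0$ and degrees $p$ and $2p$, and from the bounds on $\sigma^2$. They give $\|f_i\|\le C$.

The nonzero rows of $B_j$ have indices $\mathcal K_j=(p+1-s)(j-1)+\{1,\dots,p+1\}$. The B-splines with these indices form a basis of the polynomials of degree at most $p$ on $\cB_j$, so these rows form an invertible matrix. This matrix depends continuously on the ratios of nearby bin widths, which lie in a compact subset of $(0,\infty)$ by (F1). Hence the singular values of $B_j$ lie in $[c,C]$.

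The matrix $\wh Q$ is banded, so the series $\wh Q^{-1}=C^{-1}\sum_{l\ge0}(I-\wh Q/C)^l$ shows that the entries of $\wh Q^{-1}$ decay geometrically away from the diagonal (Demko, Moss, and Smith, 1984). This proves (i).

For (ii), write $\phi_p^{(v)}=E\phi_q$, where $E$ is a fixed matrix of full column rank. Then $\wh b^{(v)}(x)=\sqrt Jh_j^{-v}B_jE\phi_q(t)$. Take $A_j=H'\wh Q^{-1}B_jE$ and use $HH'=\bar\Sigma$. \qed

\subsection{Proof of Lemma \ref{lem:lin}}

For $i\in I_k$ and $i'\in I_l$ we have $P_{ii'}=m^{-1}f_i'H_k'\wh Q^{-1}H_lf_{i'}$. This gives the second bound in (ii), and shows that the absolute row sums of $P$ are bounded.

Let $h(x)=\E[w_i|x_i=x]$, $\tilde w_i=w_i-h(x_i)$, and $d_\gamma=\wh\gamma-\gamma_0$. By (F3) and (F4), $\mu_0-h'd_\gamma$ is an element of the span of $\wh b$ plus a remainder $\varrho$ with $\sup_x|\varrho^{(l)}|=O_\P(J^{l-p-1})$. The vector $\wh\beta$ is the coefficient in the regression of
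\[
y_i-w_i'\wh\gamma=\mu_0(x_i)-h(x_i)'d_\gamma+\epsilon_i-\tilde w_i'd_\gamma
\]
on $\wh b(x_i)$. With $\zeta_i=(\varrho(x_i)-\tilde w_i'd_\gamma)/\sqrt m$, it follows that $\wh\xi-\check\xi=(I-P)\zeta$, and that (i) holds with
\[
e(x)=\sum_i\ell_i(x)\zeta_i-\sqrt{\frac n{\bar\Omega(x)}}\Big\{\varrho^{(v)}(x)+h^{(v)}(x)'d_\gamma-\I(v=0)(\bar w'\wh\gamma-\E[w_i]'\gamma_0)\Big\}.
\]
The second term is $O_\P(\bias+J^{-1/2-v})$. In the first, $\varrho$ contributes $O_\P(\bias)$. The $\tilde w_i$ contribute $O_\P(m^{-1/2})$, because Chebyshev's inequality and a union bound give $\max_k\|m^{-1/2}\sum_{i\in I_k}f_i\tilde w_i'\|=O_\P(\sqrt J)$.

The part of $\zeta$ due to $\tilde w$ has Euclidean norm $O_\P(m^{-1/2})$. The part due to $\varrho$ has entries uniformly $O_\P(\bias/m)$. Both bounds are preserved by $I-P$, which proves (ii).

For a unit vector $\chi$, the triangle inequality gives $|(\chi'\wh V_k\chi)^{1/2}-(\chi'V_k\chi)^{1/2}|\le C\|\wh\xi-\xi\|_{[k]}$. Since $|\sqrt y-1|\le|y-1|$, we get $\|\wh V_k^{1/2}-I\|\le\|V_k-I\|+C\|\wh\xi-\xi\|_{[k]}$. Part (iii) follows from (ii), because $\wh\omega$ is the norm of the vector with blocks $\wh V_k^{1/2}a_k$.

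For (iv), choose a constant $M$ with $\E[\epsilon_i^2\I(|\epsilon_i|>M)|x_i]\le\sigma^2(x_i)/4$. By Hoeffding's inequality, $\sum_{i\in I_k}f_if_i'\xi_i^2\I(|\epsilon_i|\le M)\succeq I/2$ for all $k$, except with probability $CJe^{-cm}\to0$. Finally, $M/\sqrt m\le\tau$ for large $n$. \qed

\subsection{Proof of Lemma \ref{lem:couple}}

\textbf{Step 1: a density ratio.} Lyapunov's inequality gives $\E\|\zeta_i\|^2\le(\beta/M)^{2/3}$. Summing over $i$ shows $\beta\ge M^{-1/2}\ge e^{-R^2}$. Let $z=y+\mathrm it$ with $y,t\in\mathbb R^k$, $\|y\|\le R$, and $\|z\|\le1/(2\beta)$. Then $\vartheta:=\|z\|(\beta/M)^{1/3}\le1/2$. By Taylor's theorem,
\[
|\E e^{z'\zeta_i}-1-z'\V[\zeta_i]z/2|\le\vartheta^3/6,\qquad|z'\V[\zeta_i]z|\le\vartheta^2 .
\]
Taking logarithms and summing gives
\begin{equation}\label{eq:mgf}
\E e^{z'W}=\exp\{z'z/2+\psi(z)\},\qquad|\psi(z)|\le\beta\|z\|^3 .
\end{equation}

Let $W^*=W+hG_0$, where $G_0$ is an independent standard Gaussian vector and $h=64\sqrt{k+1}\,\beta R$. For small $c$ we have $h^2\le\beta$. Fourier inversion, applied to the law of $W^*$ tilted by $y$, gives its density:
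\[
f(y)=(2\pi)^{-k}\int e^{-z'y}\,\E[e^{z'W}]\,e^{h^2z'z/2}\,dt .
\]
For $\|t\|\le1/(32\beta)$, the integrand is $\exp\{-\|y\|^2/2-\|t\|^2/2+\psi(z)+h^2z'z/2\}$, and
\[
|\psi(z)+h^2z'z/2|\le\beta(\|z\|^3+\|z\|^2)\le1+\|t\|^2/4 .
\]
For larger $\|t\|$, its modulus is at most $Ce^{-\|y\|^2/2-h^2\|t\|^2/2}$. The integral over that region is at most $Ce^{-\|y\|^2/2}h^{-k}e^{-(k+1)R^2}\le C\beta e^{-\|y\|^2/2}$. Using $|e^w-1|\le|w|e^{|w|}$ on the first region, we obtain
\begin{equation}\label{eq:ratio}
|f(y)/\varphi(y)-1|\le C\beta(1+\|y\|^3)\le C\beta R^2(1+\|y\|),\qquad\|y\|\le R .
\end{equation}
Let $\mathsf g$ be standard Gaussian measure. By \eqref{eq:mgf}, Chernoff's bound, and a $1/2$-net of the sphere,
\[
\P(\|W^*\|>R)+\mathsf g(\|y\|>R)\le\pi_R:=Ce^{-R^2/8}.
\]

\textbf{Step 2: isoperimetry.} Let $A$ be closed with $0<\mathsf g(A)=\Phi(a)<1$, and let $B$ be whichever of $A$ and its complement has the smaller Gaussian measure. Among sets of that measure, the integral of the positive part of a coordinate is largest on a half-space, where it equals $\varphi(a)$. The same holds for the negative part, and $\mathsf g(B)\le C\varphi(a)$. Hence $\int_B(1+\|y\|)\,d\mathsf g\le C\varphi(a)$, and \eqref{eq:ratio} gives
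\[
\P(W^*\in A)\le\Phi(a)+\varepsilon\varphi(a)+\pi_R,\qquad\varepsilon=C\beta R^2 .
\]
If $a\le R$, then $\varphi\ge\varphi(a)/2$ on $[a,a+2\varepsilon]$, because $\varepsilon R$ is small. If $a>R$, then $\varepsilon\varphi(a)\le\pi_R$. In both cases
\[
\P(W^*\in A)\le\Phi(a+2\varepsilon)+2\pi_R\le\mathsf g(A^{2\varepsilon})+2\pi_R,
\]
where $A^{2\varepsilon}$ is the closed $2\varepsilon$-neighborhood of $A$. The last step is the Gaussian isoperimetric inequality (Borell, 1975). The resulting bound is trivial if $\mathsf g(A)\in\{0,1\}$.

By Strassen's (1965) theorem, there is a coupling with $\P(\|W^*-G\|>2\varepsilon)\le2\pi_R$. Finally, $\P(\|W^*-W\|>hR)\le\pi_R$. \qed

\subsection{Proof of Lemma \ref{lem:trunc}}

By \eqref{eq:mom} and $\E\xi_i=0$, we have $\|\E S_j^\circ\|\le C\lambda_n/\sqrt L$ and $\|\V[S_j^\circ]-I\|\le C\lambda_n/L$. In each bin, apply Lemma \ref{lem:couple} to $\zeta_i=\V[S_j^\circ]^{-1/2}f_i(\xi_i^\circ-\E\xi_i^\circ)$ with $R=4\sqrt L$. Since $\|\zeta_i\|\le C\tau$ and $\E\|\zeta_i\|^3\le C\tau^{3-\kappa}m^{-\kappa/2}$, we may take $\beta=Ce^{C\tau\sqrt L}\lambda_nL^{-3/2}$. Then $\beta R^3\to0$.

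Construct the couplings independently across bins given $\bX$. They can be chosen measurably in $\bX$ by the conditional form of Strassen's theorem (Monrad and Philipp, 1991). Outside the event of Lemma \ref{lem:design}, use independent Gaussian vectors. The total failure probability is at most $CJn^{-2}$. Since $\max_j\|G_j\|\le C\sqrt L$ w.p.a.~1, undoing the centering and scaling costs at most $C\lambda_n/\sqrt L$. \qed

\subsection{Proof of Lemma \ref{lem:pert}}

Let $d_l$ be the norm of row $l$ of $A-B$. On $\cB_j$, the vector $\wh b^{(v)}(x)$ is supported on $\mathcal K_j$, so
\[
|Z[A]-Z[B]|\le C\sum_{l\in\mathcal K_j}|((A-B)N)_l|+C\sum_{l,l'\in\mathcal K_j}d_l\,|(BN)_{l'}| .
\]
Each $l$ belongs to at most $p+1$ of the sets $\mathcal K_j$. Therefore
\[
\E\sup_x|Z[A]-Z[B]|^r\le(C\sqrt r)^r\sum_ld_l^r\le(C\sqrt r\,\|A-B\|_r)^r .
\]
The last step is Jensen's inequality for the diagonal of $(A-B)(A-B)'$. Taking $r=L$ gives the operator norm bound.

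For positive definite matrices,
\[
\Sigma_1^{1/2}-\Sigma_2^{1/2}=\int_0^\infty e^{-y\Sigma_1^{1/2}}(\Sigma_1-\Sigma_2)e^{-y\Sigma_2^{1/2}}\,dy .
\]
So the square root is Lipschitz on $\{\Sigma\succeq cI\}$ in the operator norm and in every Schatten norm. The last claim now follows from (F2), since $\bar Z=Z[\wh Q^{-1}\bar\Sigma^{1/2}]$ and $Z_p=Z[Q_0^{-1}\Sigma_0^{1/2}]$. \qed

\subsection{Proof of Lemma \ref{lem:ext}}

(i) The process is smooth and has unit variance. By Rice's formula, its expected number of upcrossings of $u$ is $e^{-u^2/2}$ times its expected number of upcrossings of zero. The latter is at most $q$, because its zeros are those of a polynomial (compare Edelman and Kostlan, 1995). So the probability is at most $2\bar\Phi(u)+2qe^{-u^2/2}$.

(ii) We first show that $\pi_j:=\P(\sup_{\cB_j}|\bar Z|>u)\ge cg(u)$. This is clear if $q=0$. If $q\ge1$, let $x,x'$ be the endpoints of $\cB_j$. The vectors $\phi_q(0)$ and $\phi_q(1)$ are linearly independent, so Lemma \ref{lem:design}(ii) gives
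\begin{equation}\label{eq:sep}
\|a(x)-a(x')\|\ge c .
\end{equation}
By continuity, the curve $a(\cdot)$ on this bin contains at least $cu$ points $a^l$ at mutual distances at least $3/u$. Let $G_*$ be the projection of $G$ on the range of $A_j$. Consider the events
\[
\{a^{l\prime}G>u,\ \|G_*-(a^{l\prime}G)a^l\|\le1\}.
\]
They are disjoint, since on the $l$th event the direction of $G_*$ is within $1/u$ of $a^l$. Each has probability at least $c\bar\Phi(u)$, which proves the claim.

On $\cB_j$, the process $\bar Z$ is a function of $A_j'G$. The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation (Kolmogorov and Rozanov, 1960). Here that is at most $C\|A_j'A_k\|\le C\theta^{|j-k|}$. Hence the number of bins on which $\sup|\bar Z|>u$ has mean $\sum_j\pi_j$ and variance at most $C\sum_j\pi_j$. Apply Chebyshev's inequality. \qed

\subsection{Proof of Lemma \ref{lem:out}}

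By \eqref{eq:mom}, $L^3/m\to0$, $\|\E V_k^\circ-I\|\le C\lambda_n/L$, and $\E e^{|O\cap I_k|}\le e^{C\lambda_n}$. Also $\sup_x|e|=o_\P(L^{-1/2})$. By the inequalities of Bernstein and Markov, w.p.a.~1,
\begin{equation}\label{eq:good}
\max_k\Big\|\sum_{i\in I_k}\phi_{3p}(t_i)\xi_i^\circ\Big\|\le C\sqrt L,\qquad\max_k|O\cap I_k|\le2L .
\end{equation}
In particular, $\max_k\|S_k^\circ\|+\sup_x|Y^\circ|\le C\sqrt L$.

(i) If $\Lambda_j<1$, then $\sum_{i\in O}\theta^{|j-j(i)|}|\xi_i|\le\Lambda_j/\sqrt L$. Hence $|Y-Y^\circ|\le C\Lambda_j/\sqrt L$ on $\cB_j$, and
\[
\sum_k\theta^{2|j-k|}\|V_k-I\|\le C(\Lambda_j+\lambda_n)/L,\qquad\sum_k\theta^{|j-k|}\|S_k\|\le C\sqrt L .
\]
The claim follows from Lemma \ref{lem:lin}(i) and (iii).

(ii) We first show that using residuals cannot shrink the denominator by much. On $I_k$, the vectors $(\ell_i\check\xi_i)$ and $(\ell_i\xi_i)$ differ by a polynomial in $t_i$ of degree at most $2p$. Project on the orthogonal complement of these polynomials, and then use \eqref{eq:good} together with the Cauchy--Schwarz inequality on $O\cap I_k$:
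\begin{align*}
\sum_{i\in I_k}\ell_i^2\check\xi_i^2
&\ge\sum_{i\in I_k}\ell_i^2\xi_i^2-\frac Cm\Big\|\sum_{i\in I_k}\phi_{2p}(t_i)\ell_i\xi_i\Big\|^2\\
&\ge\sum_{i\in I_k}\ell_i^2\xi_i^2-\frac{CL}m\Big(\|a_k\|^2+\sum_{i\in I_k}\ell_i^2\xi_i^2\Big).
\end{align*}
Summing over $k$ gives $\check\omega^2\ge\omega^2-C(L/m)(1+\omega^2)$. By Lemma \ref{lem:lin}(ii) and (iv), w.p.a.~1 we have $\wh\omega\ge(1-1/L)\omega\ge1/2$ everywhere.

Let $O_j=\{i\in O:\theta^{|j-j(i)|}z_i>1\}$, so $|O_j|\le\Lambda_j$. The other outliers contribute at most $C\Lambda_j/\sqrt L$ to $|Y(x)|$. Put $y=|Y^\circ|/\omega^\circ$ and $y_+=(y^2+\Lambda_j)^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\Big|Y^\circ+\sum_{i\in O_j}\ell_i\xi_i\Big|\le(y^2+|O_j|)^{1/2}\Big(\omega^{\circ2}+\sum_{i\in O_j}\ell_i^2\xi_i^2\Big)^{1/2}\le y_+\,\omega .
\]
Since $y\le C\sqrt L$, it follows that $|T_p|\le y_++\Delta$ with $\Delta=C(1+\Lambda_j)/u$.

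Suppose $|T_p|>u$. If $\Delta\ge u/2$, the conclusion is trivial after enlarging $C$. Otherwise $y_+>u/2$, so $y_+-y\le2\Lambda_j/u$. Finally,
\[
y-|Y^\circ|\le C\sqrt L\,|\omega^{\circ2}-1|\le C(1+\Lambda_j)/u .
\]
Combining these bounds proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:joint}}

It suffices to treat $Y^\circ=Y^\circ(x)$, as the argument for $-Y^\circ$ is identical. Constants here may depend on $C_0$ and on the fixed number $C_1$ below.

\textbf{Step 1: tilting.} We have $|u\ell_i\xi_i^\circ|\le C$, $\sum_i|\ell_i|\le Cm$, and $\sum_i\ell_i^2\E\xi_i^2=1$. A third-order Taylor expansion and \eqref{eq:mom} give
\begin{equation}\label{eq:tilt}
\E e^{uY^\circ}\le e^{u^2/2+C\lambda_n}.
\end{equation}
Let $\tilde\P$ have density $e^{uY^\circ}/\E e^{uY^\circ}$. The $\xi_i$ remain independent under $\tilde\P$. The $i$th factor of this density is at most $C$, and differs from one by at most $Cu(|\xi_i^\circ|+\E|\xi_i^\circ|)$. Therefore
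\[
|\tilde\E\xi_i^{\circ2}-\E\xi_i^{\circ2}|\le\frac{C\lambda_n}{mL},\qquad
|\tilde\E\xi_i^\circ|\le\frac{C\sqrt L}m,\qquad
\tilde\V[\xi_i^\circ]=(1+o(1))\E\xi_i^2 .
\]

\textbf{Step 2: exponential moments.} We claim that for every fixed $C_1>0$, uniformly in $j$, $x$, and $\cA$,
\begin{equation}\label{eq:expmom}
\tilde\E e^{C_1\Lambda_j(\cA)}\to1 .
\end{equation}
The exponential moment of the outlier sum in $\Lambda_j(\cA)$ is at most
\[
\prod_i\big(1+C\theta^{|j-j(i)|}\E[z_i\I(z_i>1)]\big)\le e^{C\lambda_n}.
\]
Next let $W$ be an entry of $L\sum_{i\in I_k\cap\cA}f_if_i'(\xi_i^{\circ2}-\E\xi_i^{\circ2})$. Under $\tilde\P$ it is a sum of independent terms bounded by $C$, and its mean and variance are $O(\lambda_n)$. Hence $\tilde\E e^{\pm2C_1W}\le e^{C\lambda_n}$, and
\[
\tilde\E e^{C_1|W|}-1\le C_1\big(\tilde\E W^2\;\tilde\E e^{2C_1|W|}\big)^{1/2}\to0 .
\]
Since $C_1$ is arbitrary and the weights $\theta^{|j-k|}$ are summable, Jensen's inequality gives \eqref{eq:expmom}. The same argument applies under $\P$ and shows that $\P(\Lambda_j>\eta)\to0$.

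\textbf{Step 3: the factor $1/u$.} Each $\ell_i^2\E\xi_i^2$ is $O(1/m)$. So the indices can be split into sets $\cA_1$ and $\cA_2$, each carrying at least a third of $\sum_i\ell_i^2\E\xi_i^2$. We have $\Lambda_j\le\Lambda_j(\cA_1)+\Lambda_j(\cA_2)$. Thus the event of interest implies, for $\Lambda=2\Lambda_j(\cA_1)$ or for $\Lambda=2\Lambda_j(\cA_2)$, the event
\[
F=\{u(Y^\circ-u)>-C_0(1+\Lambda),\ \Lambda>\eta\}.
\]
Under $\tilde\P$, condition on the half of the sample that defines $\Lambda$. The other half of $Y^\circ$ has variance at least $1/4$ and summands bounded by $C/u$. By the Berry--Esseen theorem, $uY^\circ$ lies in any unit interval with conditional probability at most $C/u$. Summing over unit intervals and using \eqref{eq:tilt},
\[
\P(F)=e^{-u^2}\,\E[e^{uY^\circ}]\,\tilde\E[e^{-u(Y^\circ-u)}\I_F]
\le\frac Cue^{-u^2/2}\,\tilde\E[e^{C_0\Lambda}\I(\Lambda>\eta)] .
\]
The last expectation is at most $(\tilde\E e^{C_0\Lambda}-1)/(1-e^{-C_0\eta})$, which tends to zero by \eqref{eq:expmom}. \qed

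\subsection{Proof of Theorem \ref{thm:sa}}

\textbf{Step 1: $p=0$.} We use Theorem 2.1 of Jing, Shao, and Wang (2003), which states the following. Let $X_i$ be independent and centered, $B^2=\sum_i\E X_i^2$, $u\ge0$, $W_i=(1+u)X_i/B$, and $\Delta_u=\sum_i\E[W_i^2\min(1,|W_i|)]$. There is an absolute constant $A$ such that, if $u^2\max_i\E X_i^2\le B^2$ and $\Delta_u\le(1+u)^2/A$, then
\[
e^{-A\Delta_u}\le\frac{\P\big(\sum_iX_i\ge u(\sum_iX_i^2)^{1/2}\big)}{\bar\Phi(u)}\le e^{A\Delta_u}.
\]

On $\cB_j$, the ratio $Y/\omega$ equals $U_j=\sum_{i\in I_j}\epsilon_i/(\sum_{i\in I_j}\epsilon_i^2)^{1/2}$, with $0/0=0$. Put $\varepsilon=\lambda_n/\sqrt L\to0$, and apply the theorem to $\pm\epsilon_i$, $i\in I_j$. For $0\le u\le3\sqrt L$ we have $\Delta_u\le C(1+u)^\kappa m^{1-\kappa/2}\le C\varepsilon(1+u)$, so its conditions hold. The denominator of $U_j$ vanishes with probability at most $e^{-cm}=o(\varepsilon\bar\Phi(3\sqrt L))$. Since $\varphi(u)/\bar\Phi(u)\ge c(2+u)$ for $u\ge-1$, the distribution function $F_j$ of $U_j$ satisfies
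\[
\Phi(u-C\varepsilon)\le F_j(u)\le\Phi(u+C\varepsilon),\qquad|u|<3\sqrt L .
\]

The randomized quantile transform gives independent standard Gaussian variables $N_j$, independent of $\bX$, with $U_j=F_j^{-1}(\Phi(N_j))$. W.p.a.~1, $\max_j|N_j|\le2\sqrt L$, and then $\max_j|U_j-N_j|\le C\varepsilon$.

On $\cB_j$ we have $\check\omega^2=\omega^2(1-U_j^2/|I_j|)$. Lemma \ref{lem:lin} therefore gives $\wh\omega/\omega=1+O_\P(L/m+m^{-1/2})$ uniformly, and $\max_j\sup_{\cB_j}|T_0-N_j|=O_\P(r_n)$. All matrices are diagonal when $p=0$. Hence $Z_0=N_j$ on $\cB_j$, and $\wh Z_0=Z_0^\star$ w.p.a.~1. This proves both claims.

\textbf{Step 2: the numerator for $p\ge1$.} Now $\delta_n\to0$, so $m\ge n^{2/\nu}$ and $\lambda_n\le n^{-c}$ for large $n$. Also
\begin{equation}\label{eq:nu}
m\,\E|\xi_i|^\nu\le C\delta_n^\nu/J,\qquad\sum_i|\xi_i|^\nu=O_\P(\delta_n^\nu).
\end{equation}
Take $\tau=L^{-1/2}$ if $\delta_n\le1/L$, and $\tau=1$ otherwise. Then $\delta_n/\tau\to0$, so $\xi^\circ=\xi$ w.p.a.~1. In the second case, $\lambda_ne^{C\sqrt L}\le L^{-2}\le\delta_n^2$ for large $n$. Lemma \ref{lem:trunc} thus gives $\max_j\|S_j-G_j\|=O_\P(r_n)$. It follows that $\max_j\|S_j\|=O_\P(\sqrt L)$ and, by Lemma \ref{lem:pert}, $\sup_x|Y-Z_p|=O_\P(r_n)$.

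\textbf{Step 3: the denominator.} Call $i$ large if $|\xi_i|>\tau_0:=\delta_n/L$. Write $V_k=V_k^-+V_k^+$, where $V_k^+$ collects the large observations. By \eqref{eq:nu}, the expected number of these in a bin is at most $CL^\nu/J$. So w.p.a.~1 no bin contains two of them.

Also by \eqref{eq:nu}, $\|\E V_k^--I\|\le C\tau_0^2$. The entries of $V_k^-$ have variance at most $C/m$ if $\nu\ge4$, and at most $C\tau_0^4$ if $\nu<4$. Their summands are bounded by $C\tau_0^2$. Bernstein's inequality gives
\begin{equation}\label{eq:small}
\max_k\|V_k^--I\|=O_\P\big(\sqrt{L/m}+\delta_n^2/L\big)=O_\P(r_n/\sqrt L).
\end{equation}
By Lemma \ref{lem:lin}(iii), $D_j\le\sum_k\theta^{2|j-k|}\|V_k^+\|+O_\P(r_n/\sqrt L)$ and $\max_jD_j=o_\P(1)$. On $\cB_j$ we have $|Y|\le C\sum_l\theta^{2|j-l|}\|S_l\|$. Hence
\[
\sup_x|T_p-Y|\le C\max_{i,l}\theta^{|j(i)-l|}\xi_i^2\|S_l\|+O_\P(r_n).
\]

Let $S_l^{(i)}$ be $S_l$ with observation $i$ omitted. It is independent of $\xi_i$, and $\E\|S_l^{(i)}\|^\nu\le C$ by Rosenthal's inequality. W.p.a.~1, $\|S_l\|\le1+\|S_l^{(i)}\|$ for all $i,l$. Moreover,
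\[
\E\sum_{i,l}\Big\{\theta^{|j(i)-l|}\xi_i^2\big(1+\|S_l^{(i)}\|\big)\Big\}^{\nu/2}\le C\sum_i\E|\xi_i|^\nu\le C\delta_n^\nu .
\]
So the maximum is $O_\P(\delta_n^2)$, which proves the first claim.

\textbf{Step 4: the feasible process.} We have $\wh\Sigma=\sum_kH_k\wh V_kH_k'$. Put $\Sigma^+=\sum_kH_kV_k^+H_k'$ and $\Sigma^-=\wh\Sigma-\Sigma^+$. W.p.a.~1, by \eqref{eq:nu},
\[
\|\Sigma^+\|_\nu\le C\Big(\sum_i|\xi_i|^{2\nu}\Big)^{1/\nu}=O_\P(\delta_n^2).
\]
Lemma \ref{lem:lin}(ii) gives $\max_k\|\wh V_k-V_k\|=O_\P(\sqrt{L/m})$. With \eqref{eq:small} and (F2), this yields $\|\Sigma^--\Sigma_0\|=O_\P(r_n/\sqrt L)$.

Condition on $\bD$ and apply Lemma \ref{lem:pert} with $N^\star$, using the Lipschitz property of the square root. Compare $\wh Q^{-1}\wh\Sigma^{1/2}$ with $\wh Q^{-1}(\Sigma^-)^{1/2}$ in the Schatten $\nu$-norm. Then compare the latter with $Q_0^{-1}\Sigma_0^{1/2}$ in the operator norm. Both errors are $O_\P(r_n)$. \qed

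\subsection{Proof of Theorem \ref{thm:lower}}

In every example, $x_i$ is uniform on $[0,1]$ and independent of $\epsilon_i$. Unless stated otherwise, $\mu_0=0$ and there are no covariates, so that $e=0$ and $\wh\xi=\check\xi$.

\textbf{Step 1: one outlier.} Let $v<p$. We show that there is a constant $\eta_0>0$ with the following property. Suppose that, along a subsequence,
\begin{equation}\label{eq:eta}
0<\eta_n\le\eta_0,\qquad\eta_n=o(\delta_n),\qquad L/\sqrt m=o(\eta_n^2).
\end{equation}
Then, for some distribution satisfying Assumption \ref{ass}, every coupling has
\[
\limsup_n\P\big(\sup_x|T_p-Z_p|\ge c\eta_n^2\big)>0 .
\]

\emph{The distribution.} Index the subsequence by $n_k$, and let $M_k$ be $\eta_n\sqrt m$ at $n=n_k$. By \eqref{eq:eta}, $M_k/\log n_k\to\infty$ and $M_k^\nu/n_k\to0$. Thin the subsequence so that
\[
\sum_kM_k^\nu/n_k\le1,\qquad1<M_{k-1}\le\log n_k<M_k,\qquad\sum_{l>k}M_l^2/n_l\le n_k^{-2}.
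\]
Let $\epsilon_i$ be symmetric, with $|\epsilon_i|=M_k$ with probability $1/n_k$ for each $k$, and $|\epsilon_i|=1$ otherwise. Then $1\le\E\epsilon_i^2\le\E|\epsilon_i|^\nu\le2$, so the constants below do not depend on $\eta_0$.

Take $n=n_k$ and $\eta=\eta_n$. Let $F_i$ be the event that $|\epsilon_i|=M_k$ and all other errors are smaller in absolute value. These events are disjoint and independent of $\bX$, and each has probability at least $c/n$.

\emph{Choice of a bin.} For the endpoints $x,x'$ of $\cB_j$, \eqref{eq:sep} gives $m^{-1}\sum_i(\ell_i(x)-\ell_i(x'))^2\ge c$. The $\ell_i$ are bounded and decay geometrically. So at least $cm$ indices $i$, all within $C$ bins of $j$, have $|\ell_i(x)-\ell_i(x')|\ge c$. Summing over $j$, at least $cn$ indices $i$ have such a bin $j$. Fix one such pair $(i,j)$.

\emph{A direction that $Z_p$ cannot reach.} For $\chi\in\mathbb R^{q+1}$, let $y_\chi(t)=\phi_q(t)'\chi/\|A_j\phi_q(t)\|$. Let $\mathrm{d}_j(\cdot)$ be the uniform distance on $\cB_j$ to the linear space of these functions. We claim that the seminorm $\chi\mapsto\mathrm d_j(\ell_i^2y_\chi)$ is not identically zero. Otherwise, multiplication by $\ell_i^2$ would preserve the polynomials of degree at most $q$. Applied to $1$ and $t^q$, this forces $\ell_i^2$ to be constant. By continuity $\ell_i$ would then be constant on the bin, a contradiction.

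The seminorm depends continuously on $A_j'A_j$ and on the coefficients of $\ell_i$. These range over a compact set on which $|\ell_i(x)-\ell_i(x')|\ge c$. So its maximum over the unit sphere is at least $c$. By the Hahn--Banach theorem, there is a vector $\psi$ with $\|\psi\|\ge c$ and
\begin{equation}\label{eq:hb}
\mathrm d_j(\ell_i^2y_\chi)\ge|\psi'\chi|\qquad\text{for all }\chi .
\end{equation}

\emph{Expansion of $T_p$.} Condition on $F_i$, so that $\xi_i^2=\eta^2$. The other errors are independent, symmetric, and bounded by $L$, and their variance has changed by $O(\eta^2/J)$. Hence, with observation $i$ omitted,
\[
\E\big[\|V_l^{(i)}-I\|\,\big|\,F_i\big]\le C(L/\sqrt m+\eta^2/J)=o(\eta^2)\qquad\text{for every }l .
\]
By Lemma \ref{lem:lin}(ii), $\wh\omega^2=1+\eta^2\ell_i^2+o_\P(\eta^2)$ uniformly on $\cB_j$. With $\chi=A_j'S^{(i)}$ we have $Y=y_\chi+\ell_i\xi_i$, and so
\[
T_p=Y-\tfrac12\eta^2\ell_i^2y_\chi+O\big(\eta^3(1+\|\chi\|)\big)+o_\P(\eta^2).
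\]
These estimates are uniform in the pair $(i,j)$.

The vector $\chi$ has covariance eigenvalues in $[c,C]$ and a bounded $\nu$th moment. By the Paley--Zygmund and Markov inequalities, $|\psi'\chi|\ge c$ and $\|\chi\|\le C$ hold together with conditional probability at least $c$. Now use $\mathrm d_j(Y)=0$ and \eqref{eq:hb}. If $\eta_0$ is small, then with conditional probability at least $c$,
\[
\mathrm d_j(T_p)\ge c\eta^2\qquad\text{and}\qquad\sup_{\cB_j}|T_p|\le C .
\]
Summing over the disjoint events $F_i$, some bin has these two properties with probability at least $c$.

Whatever the value of $N$, we have $\mathrm d_j(Z_p\sqrt{\Omega/\bar\Omega})=0$. By (F2), $\sup_x|\Omega/\bar\Omega-1|=o_\P(\eta^2)$. Therefore $\sup_x|T_p-Z_p|\ge c\eta^2$ with probability at least $c-o(1)$, as claimed. Taking $\eta_n=\eta_0$ proves part (b).

\textbf{Step 2: reduction of part (a).} Pass to a subsequence along which one term of \eqref{eq:rate} is at least $r_n/4$. If $p\ge1$, the first term is $o(\delta_n^2)$: it is at most $L\delta_n^\nu/J$ for $\nu\le3$, and at most $L\delta_n^2/\sqrt J$ for $3\le\nu\le4$. So if $\delta_n^2$ is the leading term, apply Step 1 with $\rho_n+L/\sqrt m=o(\eta_n^2)$ and $\eta_n=o(\delta_n)$. It remains to treat the terms $\bias$, $J^{-1/2}$, and, for $p=0$, $L/\sqrt m$.

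\textbf{Step 3: the term $\bias$.} Let $\epsilon_i=\pm1$ with equal probabilities, and let $\mu_0(x)=x^{p+1}$. Then $V_k=I$ and $\max_k\|S_k\|=O_\P(\sqrt L)$. Lemma \ref{lem:lin} and (F2) give
\begin{equation}\label{eq:rad}
\sup_x|\wh\Omega/\Omega-1|=O_\P(\sqrt{L/m}).
\end{equation}
On $\cB_1$ we have $\sup|T_p|=O_\P(1)$, so $T_p=\sqrt n(\wh\Upsilon-\Upsilon_0)/\sqrt\Omega+o_\P(r_n)$ there. On this bin, $\sqrt n(\wh\Upsilon-\Upsilon_0)-\sqrt\Omega Z_p$ equals $-\sqrt n\,x^{p+1}$ plus a polynomial of degree at most $p$. Its maximum modulus is thus at least $c\sqrt nJ^{-p-1}$. Dividing by $\sqrt\Omega\le C\sqrt J$ gives $\sup_x|T_p-Z_p|\ge c\bias-o_\P(r_n)$.

\textbf{Step 4: the term $J^{-1/2}$.} Keep these errors, take $\mu_0=0$, and add an independent scalar $w_i\sim\mathsf N(0,1)$. Let $T^\gamma$ be the statistic when $\gamma_0=\gamma$. Then $T^\gamma-T^0=\gamma\sqrt n\,\bar w/\wh\Omega^{1/2}$, and \eqref{eq:rad} still holds. Let $\Psi(f)$ be $J^{-1/2}$ times the sum of $f$ over the bin midpoints. W.p.a.~1,
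\[
|\Psi(T^\gamma)-\Psi(T^0)|\ge c|\gamma\sqrt n\,\bar w|,\qquad\V[\Psi(Z_p)|\bX]\le C .
\]
The second bound holds because each basis function is nonzero at no more than $p+1$ midpoints.

Suppose both $T^0$ and $T^\gamma$ could be coupled with error $o_\P(J^{-1/2})$. Then each would satisfy $\limsup\P(|\Psi(T)|>C_1)\le1/8$, for a constant $C_1$ free of $\gamma$. Since $\sqrt n\,\bar w\sim\mathsf N(0,1)$, this contradicts the first bound when $\gamma$ is a large constant. So one of the two distributions is the required example.

\textbf{Step 5: the term $L/\sqrt m$ for $p=0$.} Let $\epsilon_i$ equal $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ otherwise. It has mean zero and variance one, and $\epsilon_i^2=1+\mu_3\epsilon_i$ with $\mu_3=\E\epsilon_i^3=1/\sqrt2$. On a bin with $M$ observations,
\[
T_0=\frac Y{(1+\mu_3Y/\sqrt M-Y^2/M)^{1/2}},
\]
where a zero denominator gives $\pm\infty$. This is an increasing function of $Y$. For $|u|=o(\sqrt M)$, it equals $u$ at $Y=u+\mu_3u^2/(2\sqrt M)+O(|u|^3/M)$.

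Cram\'er's theorem (Petrov, 1975, Chapter VIII) gives, for $0\le y=o(\sqrt M)$,
\[
\log\frac{\P(\pm Y>y)}{\bar\Phi(y)}=\pm\frac{\mu_3y^3}{6\sqrt M}+O\Big(\frac{y^4}M+\frac{1+y}{\sqrt M}\Big).
\]
So for $u\asymp\sqrt L$, on every bin,
\begin{equation}\label{eq:skew}
\P(\pm T_0>u)=\bar\Phi(u)\,e^{\mp(1+o(1))\Delta},\qquad\Delta=\frac{\mu_3u^3}{3\sqrt m}.
\end{equation}
This is the skewness factor found for general distributions by Wang (2005).

Since $L/\sqrt m\ge r_n/4\ge J^{-1/2}/4$, the hypothesis on $J$ gives $J/m\ge n^{2\eta}$ for some $\eta>0$. Take $u=\sqrt{\eta L}$, so that $J\bar\Phi(u)\ge m$ for large $n$. Let $\rho=o(L/\sqrt m)$ be any positive sequence.

Count the bins with $T_0<-u$, and separately those with $Z_0<-u+\rho$. The counts have means $J\bar\Phi(u)e^{(1+o(1))\Delta}$ and $J\bar\Phi(u)e^{o(\Delta)}$. Each is a sum of independent indicators, so its relative fluctuation is $O_\P(m^{-1/2})=o_\P(\min(1,\Delta))$. Hence the first count exceeds the second w.p.a.~1, which forces $\sup_x|T_0-Z_0|>\rho$. Take $\rho=\sqrt{\rho_nr_n}$. \qed

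\subsection{Proof of Theorem \ref{thm:band}}

Take $\tau=L^{-1/2}$. By Lemmas \ref{lem:trunc} and \ref{lem:pert},
\begin{equation}\label{eq:close}
\sup_x|Y^\circ-\bar Z|+\sup_x|\bar Z-Z_p|=o_\P(L^{-1/2}).
\end{equation}
Fix $A>1$ and $\eta\in(0,1)$. Define $u$ by $Jg(u)=A$, so that $u^2/\log J\to2$. Let $\cE$ be the union of the bins with $\Lambda_j>\eta$. By Lemma \ref{lem:joint}, it consists of $o_\P(J)$ bins.

\textbf{Step 1: both processes are at most $u$ on $\cE$.} If $q\ge1$, place on each bin a grid of mesh at most $1/u$ in $t$, with at most $Cu$ points and including both endpoints. If $q=0$, use one point. On the event \eqref{eq:good}, the second derivative of $Y^\circ$ in $t$ is at most $C\sqrt L$ in absolute value. The first derivative vanishes at an interior extremum. So the supremum of $|Y^\circ|$ over a bin exceeds its maximum over the grid by at most $C/u$.

Suppose $|T_p|$ or $|\bar Z|$ exceeds $u$ somewhere on a bin $\cB_j\subset\cE$. Outside an event of vanishing probability, Lemma \ref{lem:out}(ii) and \eqref{eq:close} then give a grid point of this bin with $|Y^\circ|>u-C_0(1+\Lambda_j)/u$, for a constant $C_0$. By Lemma \ref{lem:joint} and a union bound, this has probability $o(Jg(u))=o(1)$.

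\textbf{Step 2: part (a).} By Lemma \ref{lem:out}(i) and \eqref{eq:close},
\[
\sup_{x\notin\cE}|T_p-\bar Z|\le(C\eta+o_\P(1))/\sqrt L .
\]
By Lemma \ref{lem:ext}(ii), $\sup_x|\bar Z|>u$ with probability at least $1-C/A-o(1)$. Together with Step 1, this gives
\[
\limsup_n\P\Big(\big|\sup_x|T_p|-\sup_x|\bar Z|\big|>C\eta/\sqrt L\Big)\le C/A .
\]
Part (a) follows from \eqref{eq:close} on letting $\eta\to0$ and $A\to\infty$ slowly enough.

\textbf{Step 3: the simulated process.} Let $G^\star$ be a standard Gaussian vector independent of $\bD$, and let $\bar Z^\star(x)=a(x)'G^\star$. Given $\bD$, the process $\wh Z_p$ has the law of
\[
Z^\dagger(x)=\sum_ka_k(x)'\wh V_k^{1/2}G_k^\star/\wh\omega(x).
\]
Lemma \ref{lem:ext}(i) applies to $Z^\dagger$ and $\bar Z^\star$ on each bin, however large the $\wh V_k$ are. So the conditional probability that either exceeds $u$ in absolute value on $\cE$ is $o_\P(J)g(u)=o_\P(1)$.

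On any other bin $\cB_j$, Lemmas \ref{lem:lin}(iii) and \ref{lem:out}(i) give, w.p.a.~1,
\[
|Z^\dagger-\bar Z^\star|\le CD_j\max_k\|G_k^\star\|\le(C\eta+o_\P(1))/\sqrt L .
\]
As in Step 2, $\sup_x|Z^\dagger|-\sup_x|\bar Z^\star|=o_\P(L^{-1/2})$.

\textbf{Step 4: part (b).} Let $F$ be the distribution function of $\sup_x|\bar Z|$ given $\bX$. It is also that of $\sup_x|\bar Z^\star|$ given $\bD$. Corollary 2.1 of Chernozhukov, Chetverikov, and Kato (2014b) states that a separable centered Gaussian process $Z$ with unit variances satisfies
\[
\sup_y\P\big(\big|\sup|Z|-y\big|\le\varepsilon\big)\le4\varepsilon(1+\E\sup|Z|).
\]
Hence $F$ is Lipschitz with constant $C\sqrt L$. By Steps 2 and 3, both conditional distribution functions in part (b) are uniformly within $o_\P(1)$ of $F$.

It follows that $F(\cval)\to_\P1-\alpha$. Also $F(\sup_x|T_p|)=F(\sup_x|\bar Z|)+o_\P(1)$ is asymptotically uniform on $[0,1]$. Therefore $\P(\sup_x|T_p|\le\cval)\to1-\alpha$.

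\textbf{Step 5: the converse.} Use the distribution in Step 5 of the proof of Theorem \ref{thm:lower}, along a subsequence with $L^3/m\ge c$. W.p.a.~1 no bin has zero residual variance. Then $\cval$ solves $(1-2\bar\Phi(\cval))^J=1-\alpha$, so $2J\bar\Phi(\cval)\to-\log(1-\alpha)$ and $\cval\asymp\sqrt L$.

In \eqref{eq:skew} with $u=\cval$, the quantity $\Delta$ is bounded away from zero. So on each bin, $\P(|T_0|>\cval)\ge2(1+c')\bar\Phi(\cval)$ for some $c'>0$. The bins are independent given $\bX$. The coverage probability along the subsequence is therefore at most $(1-\alpha)^{1+c'}+o(1)$. \qed

\end{document}
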